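# A Sharp Threshold for Spurious Clusters of the Gradient of Slope

Claude

*Autonomous unpublished manuscript*

**Abstract:** Descending the slope $s=\|\nabla f\|^2$ finds critical points of every type at once, and is used for this purpose in clustering and in the study of energy landscapes. The slope also has spurious minima, where $\nabla f\neq0$. We count them for isotropic Gaussian fields on $\mathbb R^d$. Their number per critical point depends only on $d$ and on one spectral index $q\ge1$, and it has a phase transition at $q=4$. For $q<4$ it converges to a finite positive constant as $d\to\infty$. For $q>4$ it grows exponentially, at the exact rate $\log(\sqrt q-1)+(\sqrt q-1)^{-1}-1$. We also find the slope at a typical spurious minimum in both phases, and we apply the results to kernel density estimators.

**Keywords:** slope clustering; spurious local minima; Gaussian random field; Kac–Rice formula; random matrices

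## 1. Introduction

Mode-clustering sends each point uphill to a local mode of the density [1,2]. It finds clusters but does not show how they are joined. Zhang and Chen [3] proposed descending the slope, the squared norm of the density gradient. Every critical point then attracts a cluster of its own, and the clusters of the saddle points are read as bridges between modes, like the filaments between galaxy clusters.

This reading requires that a minimum of the slope be a critical point, which need not be so. A shoulder of the density, where the gradient is locally smallest but not zero, also attracts a cluster and is also labeled a bridge. Such clusters belong to the population, so more data will not remove them. The method therefore raises a basic question: how many of its clusters are real?

We answer this question for isotropic Gaussian fields. They are the standard model for the primordial cosmic density [4], the large-sample limit of a kernel density estimator (KDE) of featureless data, and a basic model of a high-dimensional landscape. The main contributions are these:

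- We prove a sharp threshold. Below it, a positive fraction of the clusters is real however large the dimension. Above it, the real fraction is exponentially small, with an explicit exponent (Theorem 1).
- We show that the slope at a spurious minimum is of order $d^{-3}$ times its average below the threshold, and an explicit fraction of its average above it (Theorem 2).
- For Gaussian KDEs with random bandwidths, we show that the threshold corresponds to a bandwidth ratio of $2+\sqrt3$ (Corollary 1).

*Related work.* Minimizing the squared gradient to find saddles goes back at least to McIver and Komornicki [5], and it became a standard tool for supercooled liquids after [6,7]. Doye and Wales [8] found numerically that most of the minima it returns are not critical points. Similar behavior has been reported for neural network losses [9]. To our knowledge, these minima have not been counted in any high-dimensional Gaussian model.

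The critical points of the field itself have been counted by combining the Kac–Rice formula with random matrices [10–13], and we follow that strategy. The closest works are [14], which counts minima whose Hessian is a deformed Gaussian matrix, and [15], which treats sums of squares of independent Gaussian functions by physics methods. Both work to exponential order. A bounded ratio requires estimates that lose only a constant, down to the scale of a single eigenvalue spacing. For one of these we adapt the loop-equation argument of Bourgade, Mody and Pain [16].

*Outline.* Section 2 reviews slope clustering, Section 3 introduces the model, and Section 4 states the results. All proofs are in Appendix A.

## 2. Review of Slope Clustering

Let $f$ be a smooth function on $\mathbb R^d$ with gradient $g$, Hessian $H$ and third derivative $T$. Its slope $s=\|g\|^2$ satisfies
$$\tfrac12\nabla s=Hg,\qquad \tfrac12\nabla^2s=H^2+T[g],\qquad T[g]_{ij}=\sum_kT_{ijk}g_k .$$
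The clusters of [3] are the basins of attraction of the local minima of $s$ under the flow $x'=-\nabla s(x)$.

Every critical point of $f$ is such a minimum. Modes give *robust* clusters, minima of $f$ give *outlier* clusters, and the remaining minima of $s$ give *boundary* clusters unless the density there is negligible.

We call a local minimum of $s$, and its cluster, *spurious* if $g\ne0$ there. At such a point $H$ is singular and $g$ lies in its kernel. Physicists call these points quasi-saddles.

## 3. Spurious Clusters of a Random Landscape

### 3.1. The Model

**Assumption (G).** The field $f$ is centered Gaussian on $\mathbb R^d$, with
$$\mathbb E f(x)f(x')=\int e^{-\beta\|x-x'\|^2/2}\,\nu(d\beta),$$
where $\nu\neq0$ is a measure on $(0,\infty)$ with finite moments $\nu_j=\int\beta^j\,d\nu$ for all $j\ge0$.

By Schoenberg's theorem, these are the smooth isotropic covariances that vanish at infinity and are valid in every dimension. Define the *spectral index*
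$$q=\frac{\nu_1\nu_3}{\nu_2^2}\in[1,\infty).$$
It equals $1$ when the field has a single length scale, and it can be large when different scales are mixed.

**Lemma 1.** *Assume (G). Almost surely $s$ is a Morse function, and the numbers of critical points and of spurious minima per unit volume in growing cubes converge to finite constants $\rho_{\rm cr}>0$ and $\rho_{\rm sp}$. The ratio*
$$R_d(q)=\rho_{\rm sp}/\rho_{\rm cr}$$
*depends on $\nu$ only through $q$.*

So in almost every realization of the field, the fraction of clusters that are real is $1/(1+R_d(q))$.

For example, take $d=1$ and $\nu_1=\nu_2=1$. By Rice's formula, the zeros of $f'$ and $f''$ have densities $\sqrt3/\pi$ and $\sqrt{5q}/\pi$. A zero of $f''$ is a maximum or a spurious minimum of $s$, and maxima and minima alternate. Hence $R_1(q)=(\sqrt{5q/3}-1)/2$. For $q=1$, about one cluster in eight is spurious.

### 3.2. Estimators

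To model featureless data, let $X_i$ be a Poisson process of integer intensity $N$ on $\mathbb R^d$. Give the points IID bandwidths $h_i\in[h_-,h_+]\subset(0,\infty)$, independent of their positions, and set
$$\hat p_N(x)=\frac1N\sum_i(2\pi h_i^2)^{-d/2}e^{-\|x-X_i\|^2/(2h_i^2)} .$$
As $N\to\infty$, the field $\sqrt N(\hat p_N-1)$ converges to one satisfying (G), with
$$q=\frac{\mathbb Eh^{-d-2}\;\mathbb Eh^{-d-6}}{(\mathbb Eh^{-d-4})^2}. \tag{1}$$
A common bandwidth, as used in [3], gives $q=1$.

## 4. Theory

Put $\Sigma(q)=0$ for $q\le4$, and
$$\Sigma(q)=\log(\sqrt q-1)+\frac1{\sqrt q-1}-1>0\qquad\text{for }q>4 .$$

### 4.1. Number of Spurious Clusters

**Theorem 1** (Sharp threshold). *Assume (G), and let $d\to\infty$.*

1. *If $q<4$, then $R_d(q)\to\kappa(q)$, where $0<\kappa(q)<\infty$. Moreover, for each $q_0<4$, $R_d(q)$ is bounded uniformly in $d$ and $q\le q_0$.*
2. *If $q\ge4$, then $d^{-1}\log R_d(q)\to\Sigma(q)$.*

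The constant $\kappa(q)$ is an integral over the sine process of random matrix theory, given in (A13).

Here is an informal account of the threshold. At a spurious minimum, $H^2+T[g]$ must be positive definite. The matrix $H^2$ has many eigenvalues near zero, and the noise in $T[g]$ tends to push them below zero. One part of $T[g]$ can lift them all together: a random multiple of the identity, with variance proportional to $q-1$.

Lifting about $k$ eigenvalues just enough has probability $\exp\{-\frac{9q}{4(q-1)}k\}$, in suitable units for $k$. It also multiplies the Kac–Rice determinant by $e^{3k}$. The two effects balance at $q=4$. Below this value, only bounded $k$ contributes.

### 4.2. Slope at a Spurious Minimum

A *typical* spurious minimum is one drawn uniformly from a large cube, in the limit as the cube grows. Let $S_d$ be the slope at such a point divided by the average slope $\mathbb Es(0)$.

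**Theorem 2** (Size of the slope). *Assume (G), and let $d\to\infty$.*

1. *If $q<4$, then $d^3S_d$ converges in distribution to a law with a density on $(0,\infty)$.*
2. *If $q>4$, then*
$$S_d\to\frac{(\sqrt q-2)^3}{\sqrt q\,(\sqrt q-1)^2}\quad\text{in probability.}$$

Below the threshold, spurious minima are easy to mistake for critical points. A numerical check of $s=0$ needs relative tolerance $o(d^{-3})$ to reject almost all of them. Above the threshold they are easy to recognize, but they make up almost all of the minima.

### 4.3. Kernel Density Estimators

**Corollary 1.** *Divide the number of spurious minima of the slope of $\hat p_N$ in a cube by the number of critical points of $\hat p_N$ there. As $N\to\infty$ and then the cube grows, this ratio converges in probability to $R_d(q)$, with $q$ given by (1).*

1. *If $h_+/h_-<2+\sqrt3$, the limit is bounded by a constant depending only on $h_+/h_-$. For a common bandwidth, it tends to $\kappa(1)$ as $d\to\infty$.*
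2. *If $h_+/h_->2+\sqrt3$ and $h$ takes the two values $h_\pm$ with probabilities proportional to $h_\pm^{d+4}$, the limit grows exponentially in $d$.*

## 5. Conclusions

For Gaussian landscapes, dimension alone does not make spurious clusters take over. They do so exponentially exactly when the field mixes length scales enough that $q>4$. Their fraction never tends to zero, even for a Gaussian kernel with one bandwidth, so a boundary cluster should be checked before it is read as a bridge.

These results count clusters and do not weight them by volume. The probability that a descent from a given point ends at a critical point remains open. So do a closed form for $\kappa(q)$ and the precise growth of $R_d(4)$.

## Appendix A. Proofs

Rescaling $f$ and $x$, we assume $\nu_1=\nu_2=1$, so that $\nu_3=q$ and $\mathbb Es=d$. Put $n=d-1$. A scalar added to a matrix stands for a multiple of the identity. Constants $C$ may change from line to line and do not depend on $n$ or on the integration variables.

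A $\mathrm{GOE}_n$ matrix is a symmetric $n\times n$ matrix with density proportional to $e^{-\operatorname{tr}G^2/4}$. We write $\sigma$ for the semicircle law on $[-2,2]$.

For symmetric $A$, let $\psi(A)=\det A$ if $A\succeq0$, and $\psi(A)=0$ otherwise. The function $\psi$ is locally Lipschitz, log-concave, and nondecreasing in the order $\succeq$. By concavity of $\log\det$, for every $B\succ0$,
$$\psi(A)\le\det B\,\exp\{\operatorname{tr}B^{-1}(A-B)\}. \tag{A1}$$

**Theorem A1** (Known results).

(a) ([17]) *The ordered eigenvalues of $\mathrm{GOE}_n$ have density $Z_n^{-1}\prod_{i<j}|\lambda_i-\lambda_j|\prod_ie^{-\lambda_i^2/4}$, where $Z_n/Z_{n-1}=2^{(n+1)/2}\Gamma(n/2)$. Hence $Z_{n+2}/Z_n=4\sqrt{2\pi}\,n!$.*

(b) (Prékopa; Brascamp and Lieb [18]) *A convolution of log-concave functions is log-concave. A probability measure with density proportional to $e^{-\|x-x_0\|^2/(2v)}$ times a log-concave function satisfies $\operatorname{Var}F\le v\,\mathbb E\|\nabla F\|^2$.*

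(c) ([17,19]) *If $z_n$ is bounded, the rescaled $\mathrm{GOE}_n$ eigenvalues $\{\sqrt n(\lambda_i-z_n)\}$ converge in law to the process $\mathrm{Sine}_1$, normalized here to have intensity $1/\pi$. Its correlation functions are bounded, and its two-point function is positive off the diagonal.*

(d) ([20–22]) *Let $\mu$ be the law of $x^2$ under $\sigma$, let $t>0$, and let $G_1,G$ be independent $\mathrm{GOE}_n$ matrices. The spectral distribution of $G_1^2/n+\sqrt{t/n}\,G$ converges almost surely to a law $\mu_t$, and its least eigenvalue converges to the left end of the support of $\mu_t$. Suppose $y>0$ and $t\int(x+y)^{-2}d\mu<1$. Put $\gamma=\int(x+y)^{-1}d\mu$ and $c=y+t\gamma$. Then $\operatorname{supp}\mu_t\subset(-c,\infty)$ and $\int(x+c)^{-1}d\mu_t=\gamma$.*

Integrating the last identity from $y=\infty$ gives
$$\int\log(x+c)\,d\mu_t=\int\log(x+y)\,d\mu+t\gamma^2/2. \tag{A2}$$

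### A.1. A Formula for the Ratio

Take the following to be independent: the eigenvalues $\lambda_i$ of a $\mathrm{GOE}_n$ matrix, a $\mathrm{GOE}_n$ matrix $G$, standard normals $\xi,\xi'$, and $b\sim N(0,(3q-1)I_n)$. For $z\in\mathbb R$ and $r>0$, set
$$\Lambda=\operatorname{diag}\big((\lambda_i-z)^2\big),\qquad v=\sqrt{q-1}\,\xi-r,\qquad a=\sqrt{6q}\,\xi'+3v,$$
$$M=\Lambda+rv+r\sqrt q\,G,\qquad \widetilde M=\begin{pmatrix}a&\sqrt r\,b^{\top}\\ \sqrt r\,b&M\end{pmatrix}.$$
By the Schur complement formula,
$$\psi(\widetilde M)=\psi(M)\,(a-r\,b^\top M^{-1}b)_+\le a_+\psi(M). \tag{A3}$$
Let $e_n$ be the expectation of $\sum e^{-\lambda^2/4}$, summed over the eigenvalues of $\mathrm{GOE}_{n+2}$.

**Lemma A1.** *We have*
$$R_d(q)=\frac1{2\sqrt{2\pi}\,n!\,e_n}\int_{\mathbb R}\int_0^\infty e^{-3z^2/4-r^2/2}\;\mathbb E\psi(\widetilde M)\,dr\,dz. \tag{A4}$$
*Restricting $r$ to an interval counts the spurious minima with $\|g\|$ in that interval.*

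**Proof of Lemmas 1 and A1:** Differentiating the covariance gives the following representation at a fixed point. The gradient $g$ is standard normal, and
$$H=G_0-ZI,\qquad T_{ijk}=\sqrt q\,T^0_{ijk}+\delta_{ij}v_k+\delta_{ik}v_j+\delta_{jk}v_i,\qquad v_i=\sqrt{q-1}\,\xi_i-g_i .$$
Here $G_0$ is $\mathrm{GOE}_d$, and $Z$ and the $\xi_i$ are standard normal. The symmetric tensor $T^0$ has independent centered Gaussian entries, of variance $1$, $2$ or $6$ when there are three, two or one distinct indices. All of $g,G_0,Z,\xi_i,T^0$ are independent.

Critical points of $s$ with $g\ne0$ correspond to zeros of the Gaussian field
$$(x,w)\mapsto\big(g(x)-w,\;H(x)w\big),\qquad w\in\mathbb R^d\setminus\{0\}.$$
This field is smooth, its one-point laws are nondegenerate, and its Jacobian determinant is $\det(H^2+T[w])$. Such a field almost surely has only nondegenerate zeros, and the weighted Kac–Rice formula holds for it [23, Proposition 6.5, Theorems 6.2 and 6.4]. The same applies to $g$, so $s$ is Morse.

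By the Kac–Rice formula, the intensity of spurious minima is the integral over $w$ of the density of this field at $0$ times the conditional mean of $\psi(H^2+T[w])$. By isotropy, take $w=(r,0,\dots,0)$. The joint density of $(Hw,Z)$ at $(0,z)$ is
$$r^{-d}(2\pi)^{-d/2}(4\pi)^{-1/2}e^{-3z^2/4}.$$
Condition on these values and on $g=w$, and diagonalize the remaining block of $H$. Then $\psi(H^2+T[w])$ has the law of $r\psi(\widetilde M)$. In polar coordinates, $\rho_{\rm sp}$ is therefore $|\mathbb S^{d-1}|(2\pi)^{-d}(4\pi)^{-1/2}$ times the double integral in (A4), which is finite.

For the critical points, we treat $z$ as one more eigenvalue, as in [10,12]:
$$\rho_{\rm cr}=(2\pi)^{-(d+1)/2}\int e^{-z^2/2}\,\mathbb E|\det(G_0-z)|\,dz=(2\pi)^{-(d+1)/2}\frac{Z_{d+1}}{Z_d}\,e_n .$$
Since $|\mathbb S^{d-1}|Z_d/Z_{d-1}=2\sqrt2(2\pi)^{d/2}$, dividing gives (A4).

The covariance vanishes at infinity, so $f$ is ergodic. The ergodic theorem identifies the intensities with the almost sure limits. □

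### A.2. Averaging over the Hessian

Let $z^2\le3.6n$, $y>0$ and $\zeta=z+i\sqrt y$. Then $m=n\int(\sqrt n\,x-\zeta)^{-1}d\sigma(x)$ is the root of $m^2+\zeta m+n=0$ with $\operatorname{Im}m>0$, and $|m|<\sqrt n$. Define
$$\gamma(y)=\frac{\operatorname{Im}m}{\sqrt y}=n\int\frac{d\sigma(x)}{(\sqrt n\,x-z)^2+y},\qquad L(y)=\int_0^y\gamma .$$
The function $\gamma$ is strictly convex and decreasing. Since $z/\sqrt n$ stays away from the edges of $\sigma$,
$$\gamma(y)\le\sqrt{n/y},\qquad L(y)\le2\sqrt{ny},\qquad \gamma(y)\ge C^{-1}\sqrt{n/y}\ \text{ when }y=O(n). \tag{A5}$$

Let $D(y)=\mathbb E\det(\Lambda+y)$. Let $\mathbb P_y$ be the law of $\lambda$ reweighted by $\det(\Lambda+y)/D(y)$, and let $\mathbb P_\infty$ be the unweighted law. Put
$$\Theta(y)=y\,\big|\operatorname{tr}(\Lambda+y)^{-1}-\gamma(y)\big| .$$

**Lemma A2.** *If $z^2\le3.6n$ and $0<y\le2y_0\le\infty$, then $\mathbb E_{y_0}e^{\Theta(y)^2/C}\le2$. Moreover,*
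$$D(y)\le D(1/n)\,(ny)^Ce^{L(y)}\qquad\text{for }y\ge1/n. \tag{A6}$$

**Proof of Lemma A2:** We follow the moment method of [16], with the weight included. Let $S=\sum_i(\lambda_i-\zeta)^{-1}$, and let $\tilde m=-\zeta-m$ be the other root. For a bounded smooth $\Phi(\lambda)$, integrate $\sum_i\partial_i\{\Phi/(\lambda_i-\zeta)\}$ by parts under $\mathbb P_{y_0}$. This gives
$$\mathbb E_{y_0}\big[\Phi\,(S-m)(S-\tilde m)\big]=\mathbb E_{y_0}\Big[\Phi\,\mathcal E+2\sum_i\frac{\partial_i\Phi}{\lambda_i-\zeta}\Big],$$
where
$$\mathcal E=\sum_i\frac{4(\lambda_i-z)}{((\lambda_i-z)^2+y_0)(\lambda_i-\zeta)}-\sum_i\frac1{(\lambda_i-\zeta)^2}.$$
Because $\sum_i|\lambda_i-\zeta|^{-2}=\operatorname{Im}S/\sqrt y$, we have
$$|\mathcal E|\le C\operatorname{Im}S/\sqrt y,\qquad \sum_i|\lambda_i-\zeta|^{-3}\le\operatorname{Im}S/y .$$
Also $|S-\tilde m|\ge\operatorname{Im}S+\sqrt y+\operatorname{Im}m$. By (A5), this is at least $|m-\tilde m|/C$, so $|S-m|\le C|S-\tilde m|$.

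For an integer $j\ge1$, choose $\Phi=\overline{(S-m)}\,|S-m|^{2j-2}/(S-\tilde m)$, and put $\Theta'=\sqrt y\,|S-m|$. The bounds above give
$$\mathbb E_{y_0}\Theta'^{\,2j}\le C\,\mathbb E_{y_0}\Theta'^{\,2j-1}+Cj\,\mathbb E_{y_0}\Theta'^{\,2j-2}.$$
By Hölder's inequality, $\|\Theta'\|_{2j}\le C\sqrt j$. Since $\Theta\le\Theta'$, the first claim follows.

Finally, $(\log D)'(y)=\mathbb E_y\operatorname{tr}(\Lambda+y)^{-1}\le\gamma(y)+C/y$, which gives (A6). □

### A.3. Averaging over the Third Derivative

The next lemma extracts a self-consistency inequality from the positivity constraint. It is uniform in the size of the matrix.

**Lemma A3.** *Let $A\succeq0$ be diagonal, and let*
$$p(c)=\frac1k\frac{d}{dc}\log\mathbb E\psi(A+c+G/\sqrt k).$$
*For $\varepsilon\in(0,1)$ and $P>0$ there is $k_0(\varepsilon,P)$ with the following property. If $k\ge k_0$ and $p(c)\le P$, then some $\tau\in[0,p(c)]$ satisfies*
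$$\tau\ge\frac1k\operatorname{tr}(A+y)^{-1}-\varepsilon,\qquad\text{where } y=\max\{\varepsilon,\;c+2\varepsilon-\tau\}.$$

**Proof of Lemma A3:** Let $B=A+c+G/\sqrt k$, and let $\langle\cdot\rangle$ denote expectation reweighted by $\psi(B)$. Under this law $B\succ0$, and $\langle\operatorname{tr}B^{-1}\rangle=kp(c)$. Put $R=(B+\varepsilon)^{-1}$ and $\tau=\langle\operatorname{tr}R\rangle/k$, so that $0\le\tau\le p(c)$.

Apply Gaussian integration by parts to $\mathbb E[G\,\psi(B)R]$. There is no boundary term, because $\psi$ vanishes on the boundary of the positive cone. We obtain
$$(A+c+\varepsilon)\langle R\rangle=I+k^{-1}\big\langle(\operatorname{tr}R)R+R^2-2B^{-1}R\big\rangle. \tag{A7}$$

Theorem A1(b) applies in the Frobenius norm with constant $2/k$, and gives
$$\operatorname{Var}\Big(\frac{\operatorname{tr}R}k\Big)\le\frac{2\langle\operatorname{tr}R^4\rangle}{k^3}\le\frac{2P}{k^2\varepsilon^3},\qquad \operatorname{Var}R_{ii}\le\frac{2\langle R_{ii}^2\rangle}{k\varepsilon^2}.$$
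For large $k$, these variances are at most $\varepsilon^2$ and $\langle R_{ii}\rangle^2$ respectively. Hence $k^{-1}\langle(\operatorname{tr}R)R_{ii}\rangle\ge(\tau-\varepsilon)\langle R_{ii}\rangle$.

The diagonal entries of (A7) now yield
$$(A_{ii}+y)\langle R_{ii}\rangle\ge1-\frac2{k\varepsilon}\big\langle(B^{-1})_{ii}\big\rangle .$$
Divide by $k(A_{ii}+y)$ and sum over $i$. The error is at most $2P/(k\varepsilon^2)\le\varepsilon$. □

For $Q>1$ and $t>0$, define
$$J_Q(t,c)=\frac{c^2}{2t}+\frac{(c+t)^2}{2(Q-1)t}=\frac t{2Q}+\frac{(c+t/Q)^2}{2t(1-1/Q)} .$$
When $Q=q$, $t=qr^2$ and $c=rv$, this is the Gaussian cost $(r^2+\xi^2)/2$. Define also
$$\Phi_Q(z,t,y)=L(y)+\tfrac12t\gamma(y)^2-J_Q\big(t,\,y+t\gamma(y)\big),\qquad F_Q(z,t)=\sup_{y>0}\Phi_Q(z,t,y).$$

**Lemma A4.** *Let $z^2\le3.6n$, and write $m=\sqrt{n/Y}\,e^{i\vartheta}$ with $Y>1$. Then*
$$\Phi_Q=n\sin^2\vartheta\Big[\log Y-\frac{Y-1}{\sqrt Q-1}\Big]-n\cos^2\vartheta\Big[\frac{Y^2-1}{2Y}-\log Y\Big]-\frac{\big(\sqrt Q\,y-t(1+\gamma)\big)^2}{2(Q-1)t}. \tag{A8}$$
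*In particular, $F_Q(z,t)\le n\Sigma(Q)$.*

**Proof of Lemma A4:** Completing the square gives, for all real $y$ and $\gamma$,
$$J_Q(t,y+t\gamma)-\frac{t\gamma^2}2=y\gamma+\frac{y(1+\gamma)}{\sqrt Q-1}+\frac{\big(\sqrt Q\,y-t(1+\gamma)\big)^2}{2(Q-1)t}. \tag{A9}$$
From $\zeta=-m-n/m$ we get
$$z^2=n\frac{(Y+1)^2}Y\cos^2\vartheta,\qquad y=n\frac{(Y-1)^2}Y\sin^2\vartheta,\qquad \gamma=\frac1{Y-1}.$$
The function $m^2/2-n\log m$ has derivative $-m$ in $\zeta$. Taking twice its real part, and subtracting the value at $y=0$, gives
$$L(y)=n\big(\log Y+Y^{-1}\cos2\vartheta+1\big)-z^2/2 .$$
Substitution proves (A8). The second bracket in (A8) is nonnegative, and the maximum of the first over $Y\ge1$ is $\Sigma(Q)$. □

We now combine the two averages. For given $\Lambda$, put
$$U(c)=\mathbb E_G\,\psi(\Lambda+c+\sqrt t\,G),\qquad V=\max_{c\in\mathbb R}\;U(c)\,e^{-J_Q(t,c)} .$$
The function $U$ is positive, smooth, increasing and log-concave, so the maximizer is unique.

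**Lemma A5.** *Fix $Q>1$, $C_1>0$ and $\eta>0$. Suppose $z^2\le3.5n$ and $t\le C_1n$, and put $k=\max\{1,(n^2t)^{1/3}\}$. Then*
$$\mathbb EV\le C\,D(1/n)\,\big(e^{F_Q(z,t)+\eta k}+e^{-k}\big),$$
*where $C$ depends only on $Q$, $C_1$ and $\eta$.*

**Proof of Lemma A5:** Put $\omega=k^2/n$. Then $t\le\omega^2/k$, with equality when $k>1$. Write the maximizer as $\omega c_*$.

*Step 1: a rough bound.* Let $c\ge\omega$. By (A1) with $B=\Lambda+c$,
$$U(c)\le\det(\Lambda+c)\exp\{t\operatorname{tr}(\Lambda+c)^{-2}\}.$$
The exponent is at most $tc^{-2}(\sqrt{nc}+\Theta(c))\le1+\Theta(c)$. By Cauchy–Schwarz under $\mathbb P_c$ and Lemma A2, every event $\mathcal B$ satisfies
$$\mathbb E[U(c);\mathcal B]\le C\,D(1/n)\,(nc)^Ce^{L(c)}\,\mathbb P_c(\mathcal B)^{1/2}. \tag{A10}$$

If $j\le c_*<j+1$ with $j\ge4$, then $V\le U((j+1)\omega)e^{-j^2k/2}$. Also $L((j+1)\omega)\le2k\sqrt{j+1}$. Summing over $j$ gives
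$$\mathbb E[V;\,c_*\ge4]\le C\,D(1/n)e^{-k}.$$
If $c_*<4$, then $V\le U(4\omega)$. This proves the lemma for bounded $k$. From now on, $k$ is large and $c_*<4$.

*Step 2: rescaling.* Set
$$\hat\gamma(y)=\frac{\omega}{k}\gamma(\omega y),\qquad \hat L(y)=\frac{L(\omega y)}k,\qquad \hat J(c)=\frac{J_Q(t,\omega c)}k=\frac{c^2}2+\frac{(c+k/n)^2}{2(Q-1)} .$$
The ratio $k/n$ is bounded. So (A5) gives $\hat\gamma(y)\le y^{-1/2}$ for all $y$, and $\hat\gamma(y)\ge y^{-1/2}/C$ for $y\le1$.

Let $p$ be as in Lemma A3 with $A=\Lambda/\omega$, so that $p(c)=k^{-1}\frac d{dc}\log U(\omega c)$. By log-concavity, for $c\ge c_*$ we have $p(c)\le p(c_*)=\hat J'(c_*)\le P$, where $P$ depends only on $Q$ and $C_1$.

Fix a small $\varepsilon>0$ and put $\bar c=\varepsilon^{-1/2}$. Let $\mathcal G$ be the event that
$$k^{-1}\operatorname{tr}(A+y)^{-1}\ge\hat\gamma(y)-\varepsilon\qquad\text{for all }y\in[\varepsilon,2\bar c].$$
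At a single $y$, the left side differs from $\hat\gamma(y)$ by $\Theta(\omega y)/(ky)$. It is monotone in $y$, and $|\hat\gamma'|\le\varepsilon^{-3/2}$ on this interval. So it is enough to check a grid whose size depends only on $\varepsilon$, and Lemma A2 gives
$$\mathbb P_{\omega\bar c}(\mathcal G^c)\le C_\varepsilon e^{-k^2/C_\varepsilon}.$$
Since $V\le U(\omega\bar c)$, (A10) shows that $\mathcal G^c$ contributes at most $C_\varepsilon D(1/n)e^{-k}$.

*Step 3: integrating Lemma A3.* Work on $\mathcal G$, and let $c\in[c_*,\bar c]$. Lemma A3 provides $\tau$ and $y$ with
$$P\ge p(c)\ge\tau\ge\hat\gamma(y)-2\varepsilon .$$
For small $\varepsilon$ this excludes $y=\varepsilon$, because $\hat\gamma(\varepsilon)\ge\varepsilon^{-1/2}/C$. Hence $y=c+2\varepsilon-\tau$, and so $y+\hat\gamma(y)\le c+4\varepsilon$.

The equation $y+\hat\gamma(y)=c+4\varepsilon$ therefore has a largest solution $y(c)$, and $y(c)\ge y$. It follows that
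$$p(c)\ge c+2\varepsilon-y(c)=\hat\gamma(y(c))-2\varepsilon .$$
By convexity, $y(c)$ is continuous and increasing. Also $c_*\ge-4\varepsilon$. Integrating with $dc=(1+\hat\gamma')\,dy$, and writing $y_*=y(c_*)$, we get
$$\frac1k\log\frac{U(\omega\bar c)}{U(\omega c_*)}\ge\hat L(y(\bar c))-\hat L(y_*)-\frac{\hat\gamma(y_*)^2}2-C\sqrt\varepsilon .$$

Now $y(\bar c)\ge\bar c-1$, so $\hat L(y(\bar c))\ge\hat L(\bar c)-C\varepsilon^{1/4}$. Moreover $\hat J(c_*)\ge\hat J(y_*+\hat\gamma(y_*))-C\varepsilon$. In the original units, these bounds say
$$V\le U(\omega\bar c)\exp\big\{-L(\omega\bar c)+F_Q(z,t)+C\varepsilon^{1/4}k\big\},$$
with $C$ independent of $\varepsilon$. Choose $\varepsilon$ with $C\varepsilon^{1/4}\le\eta/2$, and take expectations using (A10). □

### A.4. The Microscopic Limit

Let $\alpha\in\ell^1$ list the numbers $1/(1+n(\lambda_i-z)^2)$ in decreasing order, followed by zeros. Define a measure $\Pi_n$ on such sequences by
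$$\Pi_n[\varphi]=\frac1{2\sqrt{2\pi}\,n!\,n\,e_n}\int_{z^2\le3.5n}e^{-3z^2/4}\,\mathbb E\big[\varphi(\alpha)\det(\Lambda+1/n)\big]\,dz .$$

To describe its limit, consider the unordered pairs of points of $\mathrm{Sine}_1$ that are at distance less than $2$ and have midpoint $\bar x\in[0,1)$. For each pair, let $\alpha$ list the numbers $1/(1+(x-\bar x)^2)$ over all other points $x$. Put
$$\Pi_\infty[\varphi]=2\pi\,\mathbb E\sum_{\text{pairs}}\frac{\varphi(\alpha)}{W(\alpha)},\qquad W(\alpha)=\int_0^14\delta\prod_i\big|1-(1+\delta^2)\alpha_i\big|\,d\delta .$$

**Lemma A6.** *We have $e_n\sim2\sqrt{n/\pi}$. Suppose that $|\varphi_n(\alpha)|\le Ce^{C\|\alpha\|_1}$, and that $\varphi_n(\alpha^n)\to\varphi(\alpha)$ whenever $\alpha^n\to\alpha$ in $\ell^1$. Then $\Pi_n[\varphi_n]\to\Pi_\infty[\varphi]$, and the limit is finite. In particular, $\Pi_n[1]\le C$.*

**Proof of Lemma A6:** We absorb the determinant by inserting two more eigenvalues, at $z\pm\delta/\sqrt n$ with $0<\delta<1$. Including the Jacobian, this multiplies the unnormalized density of Theorem A1(a) by
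$$\frac{4\delta}n\,e^{-z^2/2-\delta^2/(2n)}\det(\Lambda+1/n)\prod_i\big|1-(1+\delta^2)\alpha_i\big|\;dz\,d\delta .$$
Let $W_n$ be $W$ with the extra factor $e^{-\delta^2/(2n)}$ in its integrand. We obtain the exact identity
$$\Pi_n[\varphi]=\frac2{e_n}\,\mathbb E\sum e^{-z^2/4}\,\frac{\varphi(\alpha)}{W_n(\alpha)} .$$
The sum is over unordered pairs of eigenvalues of an unweighted $\mathrm{GOE}_{n+2}$ at distance less than $2/\sqrt n$, whose midpoint $z$ satisfies $z^2\le3.5n$. The sequence $\alpha$ is formed from the other $n$ eigenvalues.

For $0\le x\le1$ we have $\int_0^12\delta\log|1-(1+\delta^2)x|\,d\delta\ge-Cx$. Jensen's inequality then gives $W_n(\alpha)\ge e^{-C\|\alpha\|_1}$. Also $W$ is continuous on $\ell^1$, and $W_n/W\to1$ uniformly.

Cut the $z$-axis into cells of length $n^{-1/2}$. For the cell with left endpoint $z_0$, let $\Xi$ be the sum of $\varphi_n/W_n$ over the pairs with midpoint in that cell, and let
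$$\mathcal N=\sum_{i\le n+2}\frac1{1+n(\lambda_i-z_0)^2}.$$
There are at most $C\mathcal N^2$ such pairs, and each has $\|\alpha\|_1\le C\mathcal N$. So the absolute values of the terms of $\Xi$ sum to at most $Ce^{C\mathcal N}$. By Lemma A2 with $y_0=\infty$, this is bounded in $L^2$, uniformly over the cells.

The same lemma shows that the eigenvalues farther than $j/\sqrt n$ from $z_0$ contribute at most $C/j$ to $\mathbb E\mathcal N$. Hence, for bounded $z_0$, the convergence in Theorem A1(c) extends to convergence in law of the sequences $\alpha$ in $\ell^1$. Almost surely no limiting pair lies on the boundary of the constraints. Therefore $\mathbb E\Xi\to\Pi_\infty[\varphi]/(2\pi)$, uniformly for bounded $z_0$.

In the same way, the mean number of eigenvalues in such a cell tends to $1/\pi$. Summing over the cells, with $\sum e^{-z_0^2/4}\sim2\sqrt{\pi n}$, proves both claims. Eigenvalues with $\lambda^2>3.5n$ contribute $o(1)$ to $e_n$. □

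### A.5. Proofs of the Main Results

**Proof of Theorems 1 and 2:** Fix $Q>q$, and write $t=qr^2$. For the upper bounds, we replace $e^{-r^2/2}\mathbb E\psi(\widetilde M)$ in (A4) by the larger quantity
$$\mathcal I(z,r)=e^{-r^2/2}\,\mathbb E\big[(1+\xi_+)\psi(\widetilde M)\big].$$
The extra factor will let us truncate $\xi$.

*Step 1: comparison with $V$.* Put $\theta^2=(1-1/q)/(1-1/Q)<1$ and $\delta_0=(1/q-1/Q)/2>0$. Then
$$rv\le c':=\theta\sqrt{t(1-1/Q)}\;\xi_+-t/Q,\qquad J_Q(t,c')=\frac t{2Q}+\frac{\theta^2\xi_+^2}2 .$$
Hence $e^{-r^2/2}U(rv)\le Ve^{\theta^2\xi_+^2/2-\delta_0t}$. We also have $\mathbb E_{\xi'}a_+\le C(1+\xi_+)$. Using (A3) and integrating over $\xi$,
$$\mathcal I(z,r)\le Ce^{-\delta_0t}\,\mathbb EV. \tag{A11}$$

*Step 2: large $z$ or $t$.* Let $\ell=\max\{\sqrt Q-1,\,9/2\}$. By (A9) with $\gamma=0$, and since $J_Q\ge0$, we have $J_Q(t,c)\ge c/\ell$ for all $c$. So (A1) with $B=n\ell I$ gives
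$$V\le(n\ell/e)^n\exp\Big\{\frac{\operatorname{tr}\Lambda}{n\ell}+\frac t{n\ell^2}\Big\}.$$
A Gaussian integral gives
$$\mathbb E\,e^{\operatorname{tr}\Lambda/(n\ell)}=\Big(1-\frac4{n\ell}\Big)^{-n(n+1)/4}\exp\Big\{\frac{z^2}{\ell-4/n}\Big\}.$$
Since $n!\ge(n/e)^n$, the region $z^2>3.5n$ contributes to (A4) at most
$$\exp\Big\{n\Big(\log\ell+\frac{4.5}\ell-2.625+o(1)\Big)\Big\}\le e^{n(\Sigma(Q)-0.1)}$$
for large $n$. Indeed, the constant in the exponent is below $-0.12$ when $\ell=9/2$, and below $\Sigma(Q)-0.8$ otherwise.

By the same bounds and the factor $e^{-\delta_0t}$, the region $t>C_1n$ contributes at most $e^{-n}$ if $C_1$ is large.

Call the remaining region *inner*. By (A11), Lemma A5 and $\Pi_n[1]\le C$, its contribution from any set of values of $r$ is at most the integral over that set of
$$Cn\,\sup_{z^2\le3.5n}\big(e^{F_Q(z,t)+\eta k}+e^{-k}\big). \tag{A12}$$

*Step 3: tightness for $q<4$.* Choose $Q<4$. Lemma A4 gives $F_4\le0$, and
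$$J_Q(t,c)-J_4(t,c)=\Big(\frac1{Q-1}-\frac13\Big)\frac{(c+t)^2}{2t}.$$
For $k>1$, the lower bound in (A5) gives $y+t\gamma(y)\ge\omega/C$ for every $y>0$, and $\omega^2/t=k$. Hence $F_Q\le-k/C$. For $k=1$ we simply use $F_Q\le0$.

Put $u=nr$, so that $k\ge u^{2/3}$, and choose $\eta$ small. Then (A12), as a density in $u$, is at most $C\exp(-u^{2/3}/C)$.

Together with Step 2, this shows that $R_d(q)\le C$. The bound is uniform over $q\le q_0$, because one $Q\in(q_0,4)$ serves for all such $q$, and (A4) is locally bounded in $q$ for each fixed $d$. It also shows that the part of (A4) with $u>\bar u$ or $\xi>\bar u$ is at most $C/\bar u+o(1)$.

*Step 4: the limit.* Conjugate $\widetilde M$ by $\operatorname{diag}(1,(\Lambda+1/n)^{-1/2})$. Viewing $\alpha$ as a diagonal matrix, we get $\psi(\widetilde M)=\det(\Lambda+1/n)\,\psi(I+K)$, where
$$I+K=\begin{pmatrix}a&\sqrt u\,b^\top\alpha^{1/2}\\ \sqrt u\,\alpha^{1/2}b&\;I-\alpha+u\,\alpha^{1/2}(\sqrt q\,G+v)\,\alpha^{1/2}\end{pmatrix}.$$

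This matrix makes sense for every $\alpha\in\ell^1$ with entries in $[0,1]$, using infinite arrays $G$ and $b$. Almost surely $K$ is Hilbert–Schmidt with summable diagonal. Define $\psi(I+K)=\det_2(I+K)\,e^{\sum K_{ii}}$ if $I+K\succeq0$, and $0$ otherwise, where $\det_2$ is the regularized determinant.

The function $\det_2$ is continuous in the Hilbert–Schmidt norm and vanishes when $I+K$ is singular [24]. So $\psi(I+K)$ is continuous in the pair $(K,\sum K_{ii})$, and this pair is continuous in mean square in $(\alpha,u,r)$. Moreover $\psi(I+K)\le e^{\sum K_{ii}}$, so for $u\le\bar u$,
$$\mathbb E\big[\psi(I+K)^2;\,\xi\le\bar u\big]\le C_{\bar u}\,e^{C_{\bar u}\|\alpha\|_1}.$$

For any interval $E\subset[0,\bar u]$, Lemma A6 therefore applies to
$$\varphi_n(\alpha)=\int_Ee^{-u^2/(2n^2)}\,\mathbb E\big[\psi(I+K);\,\xi\le\bar u\big]\,du .$$
Here $\Pi_n[\varphi_n]$ is exactly the part of (A4) with $z^2\le3.5n$, $u\in E$ and $\xi\le\bar u$.

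For $q<4$, Steps 2 and 3 allow $\bar u\to\infty$. Thus $R_d(q)$ converges to the finite number
$$\kappa(q)=\int_0^\infty\Pi_\infty\big[\mathbb E\psi(I+K)\big]\,du, \tag{A13}$$
where now $v=\sqrt{q-1}\,\xi$.

At $u=0$ we have $\psi(I+K)=a_+\prod_i(1-\alpha_i)$. By Theorem A1(c), $\Pi_\infty\ne0$ and this product is positive $\Pi_\infty$-almost everywhere. Continuity in $u$ gives $\kappa(q)>0$. This proves Theorem 1(1).

The same convergence shows that $u=n\|g\|$, at a typical spurious minimum, has a limit law with density proportional to the integrand of (A13). Since $d^3S_d=(d/n)^2u^2$, Theorem 2(1) follows.

The convergence of the truncated integrals did not use $q<4$. Hence $\liminf R_d(q)>0$ for every $q$, which gives the lower bound in Theorem 1(2) at $q=4$.

*Step 5: the lower bound for $q>4$.* In this step $y$, $t$ and $c$ are measured in units of $n$, and $\gamma(y)=\int(x+y)^{-1}d\mu$. Put
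$$Y_0=\sqrt q-1,\qquad y_0=\frac{(Y_0-1)^2}{Y_0},\qquad t_0=\frac{(Y_0+1)(Y_0-1)^3}{Y_0^2}.$$
By (A8), $\Phi_q(0,nt_0,ny_0)=n\Sigma(q)$.

Differentiating $\gamma=1/(Y-1)$ and $y=(Y-1)^2/Y$ gives $t_0\int(x+y_0)^{-2}d\mu=1$. So Theorem A1(d) applies with $t=t_0$ and any $y>y_0$. Fix such a $y$, and let $c=y+t_0\gamma(y)$.

Define $r_0$ and $\xi_0$ by $qr_0^2=nt_0$ and $r_0(\sqrt{q-1}\,\xi_0-r_0)=nc$. Restrict (A4) to $|z|\le1$, $|r-r_0|\le1$ and $|\xi-\xi_0|\le1$. On this set,
$$(r^2+\xi^2)/2=J_q(nt_0,nc)+O(\sqrt n).$$
Up to a rotation, $M/n$ is within $o(1)$ in operator norm of $G_1^2/n+\sqrt{t_0/n}\,G+c$. So, with probability tending to one uniformly on this set, $M\succ0$ and, by (A2),
$$\frac1n\log\det\frac Mn=\int\log(x+y)\,d\mu+\frac{t_0\gamma^2}2+o(1).$$
The Schur complement in (A3) exceeds $1$ with probability tending to one, because
$$\frac rn\big(a-r\,b^\top M^{-1}b\big)\to3c-\frac{t_0}q(3q-1)\gamma=3y+\frac{t_0\gamma}q>0 .$$

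Finally, $\int\log x\,d\mu=-1$ and $n!=(n/e)^ne^{o(n)}$. Hence $\liminf n^{-1}\log R_d(q)\ge n^{-1}\Phi_q(0,nt_0,ny)$, where the right side does not depend on $n$. Letting $y\downarrow y_0$ gives the lower bound $\Sigma(q)$.

*Step 6: the upper bound for $q\ge4$, and the slope.* In the inner region, $k\le Cn$ and $r\le C\sqrt n$. By Step 2, (A12) and Lemma A4,
$$\limsup n^{-1}\log R_d(q)\le\Sigma(Q)+C\eta .$$
Let $\eta\downarrow0$ and then $Q\downarrow q$. This completes Theorem 1(2).

Now let $q>4$, and consider any sequence with $Q\downarrow q$ and $\Phi_Q/n\to\Sigma(q)$. The first term of (A8) forces $\sin^2\vartheta\to1$ and $Y\to Y_0$. The last term then forces $t/n\to t_0$.

So for each $\varepsilon>0$ there is $\varepsilon'>0$ such that $F_Q\le n(\Sigma(q)-\varepsilon')$ whenever $|t/n-t_0|\ge\varepsilon$ and $Q$ is close enough to $q$. By Steps 2 and 5 and (A12), these values of $t$ contribute a vanishing fraction of $R_d(q)$. Therefore $S_d=t/(qd)\to t_0/q$ in probability, which is Theorem 2(2). □

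**Proof of Corollary 1:** The field $\hat p_N$ is an average of $N$ independent copies of $\hat p_1$. By Campbell's formula, $\hat p_1$ has mean $1$ and covariance
$$\mathbb E\big[(4\pi h^2)^{-d/2}e^{-\|x-x'\|^2/(4h^2)}\big],$$
and its Sobolev norms on a cube have finite second moments. This covariance satisfies (G), with $q$ given by (1). The central limit theorem in Hilbert space and Sobolev embedding give $\sqrt N(\hat p_N-1)\to f$ in law in $C^3$ of the cube.

Almost surely the slope of $f$ is Morse and has no critical point on the boundary of the cube. By the implicit function theorem, both counts are constant on a $C^3$-neighborhood of such an $f$. They are also unchanged by centering and scaling. So the counts converge jointly in law, and Lemma 1 gives the first claim.

By (1), $q$ is the product of the means of $h^2$ and $h^{-2}$ under the law of $h$ reweighted by $h^{-d-4}$. Kantorovich's inequality gives
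$$q\le\tfrac14\big(h_+/h_-+h_-/h_+\big)^2,$$
with equality for the two-point law in part 2. The right side equals $4$ exactly when $h_+/h_-=2+\sqrt3$. Both parts now follow from Theorem 1. □
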